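# Local Algorithms for Every Block Model: How Much Side Information Is Needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two symmetric communities, any positive amount of symmetric side information makes a local algorithm optimal. This was conjectured by Mossel and Xu (2015) and proved by Yu and Polyanskiy (2022). General block models have gaps between local and global algorithms, and statistical physics predicts that enough side information closes them. We determine, up to an absolute constant, how much is enough for all block models at once.

Consider a block model of degree $n^{o(1)}$ whose smallest community has relative size $\pi_*$. We show that local belief propagation converges exponentially fast to the optimal accuracy in the following two regimes, where $c>0$ is an absolute constant:

- Each label is revealed except with probability $\alpha\le c/\log(1/\pi_*)$. The connectivity matrix is arbitrary.
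- The edge probabilities are within a factor $c_0$ of each other, and some local algorithm recovers every community with relative error at most $c/(c_0\log(c_0/\pi_*))$. The side information is arbitrary. For $q$ equal communities this covers noisy labels with error rate of order $1/\log q$.

Conversely, with $q$ equal communities and $\alpha=C/\log q$, every local algorithm is strictly suboptimal in a planted coloring model. The results extend to planted models with constraints on $k$ vertices, where for large $q$ the critical order is $1/(k\log q)$.

## 1 Introduction

This work asks how much side information makes local algorithms optimal for community detection when nothing is assumed about the block model.

Mossel and Xu [MX] proved that local belief propagation (BP) is optimal for two symmetric communities with noisy labels in three regimes: weak signal, strong signal, and accurate side information. The third regime stands out because its condition does not involve the degree. They asked what remains true for more communities, and for communities of different sizes or connectivities. We show that the third regime exists in every block model, and for revealed labels we find its extent up to a constant factor.

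### 1.1 Local algorithms

A local algorithm labels each vertex by looking at a neighborhood of bounded radius. Such algorithms can be weaker than global ones. This happens for independent sets in random regular graphs [GS] and for finding one small community [Mo]. El Alaoui and Montanari [EM] showed that an arbitrarily small amount of side information removes the gap on amenable graphs, but not on random regular graphs when the alphabet is large.

### 1.2 Community detection in sparse graphs

Decelle et al. [DKMZ] predicted that block models with many communities have a hard phase, in which BP stops at a fixed point worse than the Bayes estimator. No such phase exists for two symmetric communities. This was proved at large signal-to-noise ratio by Mossel, Neeman and Sly [MNS16], in a wider range by Abbe et al. [ACGP], and in full by Yu and Polyanskiy [YP]. The last paper also settles the conjectures of [MX]. For general block models, Chin and Sly [CS] obtained optimal recovery at large signal-to-noise ratio.

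### 1.3 Community detection with side information

Two models of side information are standard. In one, a random set of labels is revealed [KMS]. In the other, every vertex carries a noisy label [MX]. Using the cavity method, Zhang, Moore and Zdeborová [ZMZ] found that the discontinuous transition of BP disappears once enough labels are revealed. Stegehuis and Massoulié [SM] observed a similar effect numerically for two unequal communities. This suggests the following question:

*How much side information guarantees that local algorithms are optimal, whatever the connectivities and the degree?*

For two symmetric communities, [ACGP] showed that it suffices to hide a fraction $\alpha<\sqrt e/2$ of the labels, and [YP] improved this to all $\alpha<1$. The closest result for more communities is due to Gu and Polyanskiy [GP]. They treat $q$ symmetric communities with degree $d$ and second eigenvalue $\lambda$, and prove optimality when $d\lambda^2<q^{-2}$ or $d\lambda^2>1+C\max(\lambda,1/q)\log q$. They also give a criterion for $d\lambda^2>1$ that improves with the side information. With their bound $q^{5/2}$ on its constant, that criterion is uniform in the degree once the error of the side information is polynomially small in $q$.

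We show that for revealed labels the answer is $\alpha\asymp1/\log q$, with no symmetry and no condition on the signal-to-noise ratio. This is not a percolation effect. Since $\alpha$ does not depend on the degree, the hidden vertices may span a graph of arbitrarily large degree.

## 2 Model and main results

### 2.1 Model

Fix $q,k\ge2$ and a distribution $\pi$ on $[q]$ with $\pi_*=\min_a\pi_a>0$. The labels $\sigma_1,\dots,\sigma_n$ are i.i.d. with law $\pi$. For each $y$ in a finite set of *marks*, let $\psi_y:[q]^k\to[0,\infty)$ be a symmetric function. For every $k$-set $e\subset[n]$ and every mark $y$, the *factor* $(e,y)$ belongs to the observed hypergraph $G$ independently with probability
$$(k-1)!\,\psi_y(\sigma_e)/n^{k-1}.$$

With $k=2$ and one mark, this is the general block model with connectivity matrix $\psi$. Other cases include block models with edge labels, hypergraph block models, and noisy or noiseless random linear equations. The functions $\psi_y$ may depend on $n$, subject to
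$$d:=\max_{\mathbf c\in[q]^k}\sum_y\psi_y(\mathbf c)=n^{o(1)}.$$
The model has *contrast at most $c_0$* if $\psi_y(\mathbf c)\le c_0\psi_y(\mathbf c')$ for all $y,\mathbf c,\mathbf c'$. This corresponds to the assumption $a/b=\Theta(1)$ in [MX].

Each vertex independently receives side information $\tilde\sigma_v\sim W(\cdot\mid\sigma_v)$, where $W$ is a fixed channel with finitely many outputs. There are two main examples:

- *$\alpha$-erased labels:* $\tilde\sigma_v=\sigma_v$ with probability $1-\alpha$, and otherwise $\tilde\sigma_v$ is an erasure symbol.
- *$\alpha$-noisy labels:* $\tilde\sigma_v=\sigma_v$ with probability $1-\alpha$, and otherwise $\tilde\sigma_v$ is uniform among the other labels.

The accuracy of an estimator $\hat\sigma(G,\tilde\sigma)$ is $\mathrm{Acc}_n(\hat\sigma)=\frac1n\sum_v\mathbb P\{\hat\sigma_v=\sigma_v\}$. Its maximum over all estimators is denoted $\mathrm{Acc}_n^*$.

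**Definition 2.1.** Let $G_u^t$ consist of $u$ and all factors containing a vertex at distance less than $t$ from $u$, together with their vertices and side information. An estimator is *$t$-local* if its output at $u$ is a function of the rooted isomorphism class of $G_u^t$. It is *local* if it is $t$-local for some $t$ independent of $n$.

### 2.2 Local belief propagation algorithm

For $\mathbf c\in[q]^{k-1}$ put $\pi_{\mathbf c}=\prod_i\pi_{c_i}$, and let $d_a=\sum_{y,\mathbf c}\psi_y(a,\mathbf c)\pi_{\mathbf c}$. Start from $\mu^0_{v\to f}(a)\propto\pi_aW(\tilde\sigma_v\mid a)$ and iterate
$$\mu^{j}_{v\to f}(a)\propto\pi_aW(\tilde\sigma_v\mid a)\,e^{-d_a}\prod_{f'\ni v,\ f'\ne f}\ \sum_{\mathbf c}\psi_{y(f')}(a,\mathbf c)\prod_{i=1}^{k-1}\mu^{j-1}_{v_i\to f'}(c_i),$$
where $v_1,\dots,v_{k-1}$ are the other vertices of $f'$. In round $t$, take the product over all factors containing $v$ and output the label of largest weight. This is the $t$-local estimator $\hat\sigma^t_{\rm BP}$.

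### 2.3 Main results

Throughout, $o(1)$ refers to $n\to\infty$ with $t$ fixed. The numerical constants have not been optimized.

**Theorem 2.2.** *Consider any model above with $\alpha$-erased labels, where*
$$\alpha\le\frac{1}{20000\,k\log(1/\pi_*)}.$$
*Then $\mathrm{Acc}_n^*-\mathrm{Acc}_n(\hat\sigma^t_{\rm BP})\le2^{-t}+o(1)$ for every $t\ge1$.*

Zeros of $\psi$, unequal degrees and indistinguishable communities are all allowed. The radius needed for a given precision is the same for all models.

The next theorem allows any side information. It says that under bounded contrast, no gap remains once local algorithms are sufficiently accurate. Let $C_a=\{v:\sigma_v=a\}$.

**Theorem 2.3.** *Consider a model of contrast at most $c_0$, and let $\varepsilon\in(0,1)$ satisfy*
$$k\,c_0\,\varepsilon\log\frac1{\pi_*\varepsilon}\le\frac1{40}.$$
*Suppose that an $s$-local algorithm outputs sets $\hat C_a$ with $\limsup_n\mathbb E|\hat C_a\triangle C_a|/(\pi_an)<\varepsilon$ for every $a$. Then $\mathrm{Acc}_n^*-\mathrm{Acc}_n(\hat\sigma^{s+t}_{\rm BP})\le2^{-t}+o(1)$ for every $t\ge1$.*

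For uniform $\pi$ and $\alpha$-noisy labels, the sets $\{v:\tilde\sigma_v=a\}$ have relative error $2\alpha$. Taking $s=0$ and $\varepsilon=3\alpha$ gives the following.

**Corollary 2.4.** *With $q$ equally likely labels, contrast at most $c_0$, and $\alpha$-noisy labels, the conclusion of Theorem 2.2 holds whenever $kc_0\alpha\log(q/\alpha)\le1/120$.*

The dependence on $k$ and $\pi_*$ in Theorem 2.2 cannot be improved.

**Theorem 2.5.** *Suppose that $600/\log q\le(k-1)\alpha\le1/2$. There is a model with $q$ equally likely labels, parameters independent of $n$, and $\alpha$-erased labels, in which every local estimator $\hat\sigma$ satisfies*
$$\mathrm{Acc}_n(\hat\sigma)\le1-0.9\alpha+o(1),\qquad\text{while}\qquad\mathrm{Acc}_n^*\ge1-\alpha/2-o(1).$$
*For $k=2$ it is the planted $q$-coloring block model.*

Let $\alpha^*(q)$ be the supremum of those $\alpha_0\le1$ such that local BP is asymptotically optimal in every block model with $q$ equal communities and $\alpha$-erased labels, for all $\alpha\le\alpha_0$. Theorems 2.2 and 2.5 give
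$$\alpha^*(q)=\Theta(1/\log q).$$

### 2.4 Proof ideas

- As in [MNS16, MX], we compare BP with an oracle that sees the labels at distance $t$. We interpolate by showing each of those labels with probability $r$, in the manner of the area theorem used in [ACGP].
- We track the derivative in $r$ for every prior at the root and every function of the root label. This family obeys an exact recursion. Considering all priors at once is suggested by the $\chi^2$ description of the less noisy order [MP].
- A vertex transmits influence only if it is confused between two labels. The influence is then proportional to the Hellinger distance between the neighborhoods these labels generate. Confusion is exponentially unlikely in that distance, so the relevant distances are $O(\log q)$. This proves Theorem 2.3.
- Without bounded contrast, a factor can pass an arbitrarily skewed prior to a child. We give rare labels a weight with exponent of order $1/\log(1/\pi_*)$, in the spirit of Gallager's bound [Ga]. The key point is the symmetry of $\psi$: factors that often favor one label of a child over another also help that child distinguish the two labels.

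### 2.5 Conjectures and open problems

We have not removed the contrast assumption for noisy labels.

**Conjecture 2.6.** *For equal communities, Theorem 2.2 holds with $\alpha$-noisy labels, possibly with another constant.*

The examples of Theorem 2.5 have unbounded contrast, so we do not know whether the order $1/\log q$ in Corollary 2.4 is optimal for fixed $c_0$. It would also be interesting to know whether $\alpha^*(q)\log q$ converges.

### 2.6 Paper outline

Section 3 derives the recursion on the tree and relates it to the graph. Sections 4, 5 and 6 prove Theorems 2.2, 2.3 and 2.5.

## 3 Inference problems on the Galton–Watson tree

**Definition 3.1.** In the tree model, a vertex with label $a$ has a Poisson process of child factors. Factors with mark $y$ whose $k-1$ children have labels $\mathbf c$ occur with intensity $\psi_y(a,\mathbf c)\pi_{\mathbf c}$. Every vertex receives side information through $W$. The root label is denoted $\tau$.

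Fix $s\ge0$ and $r\in[0,1]$. The observation $X_t$ consists of the tree down to generation $t+s$, with its marks and side information. In addition, each label in generation $t$ is *shown* independently with probability $r$. Let $P^t_a$ be the law of $X_t$ given $\tau=a$, and let $\mathbb E_a$ be the corresponding expectation. All observation spaces are countable. Ratios with denominator zero are omitted from sums.

Let $t\ge1$. Write an observed child factor of the root as $(z,x)$. Here $x$ is the observation at its first child, and $z=(y,x_2,\dots,x_{k-1})$ lists its mark and the observations at the other children. Given $\tau=a$, these pairs form a Poisson process with intensity
$$\Lambda_a(z,x)=\sum_cN_a(z,c)P^{t-1}_c(x),$$
where
$$N_a(z,c)=\pi_c\sum_{c_2,\dots,c_{k-1}}\psi_y(a,c,c_2,\dots,c_{k-1})\prod_{i=2}^{k-1}\pi_{c_i}P^{t-1}_{c_i}(x_i).$$
For a block model, $z$ is trivial and $N_a(c)=\psi(a,c)\pi_c$.

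For finite measures put $h(\mu,\nu)=\frac12\sum(\sqrt\mu-\sqrt\nu)^2$. We use three standard facts:

- $\sqrt h$ is a metric.
- Applying the same Markov kernel to both measures does not increase $h$.
- The laws $P,P'$ of Poisson processes with intensities $\mu,\nu$ satisfy $\sum\sqrt{PP'}=e^{-h(\mu,\nu)}$.

Put $S(a,b)=h(\Lambda_a,\Lambda_b)$. Give the root an arbitrary prior $p$, and let $p'$ be its posterior given $X_t$. If $p_a>0$, the third fact gives
$$\mathbb E_a\sqrt{p'_b/p'_a}\le\sqrt{p_b/p_a}\;e^{-S(a,b)}.\tag{1}$$
For erased labels, (1) also holds conditionally on the root being erased.

For $g:[q]\to\mathbb R$ and a vertex $v$ in generation $t$, let $M^{+v}$ and $M^{-v}$ be the posterior means of $g(\tau)$ when $X_t$ is modified so that the label of $v$ is shown and not shown, respectively. Define
$$\Omega_t(p,g)=\mathbb E\sum_{v\text{ in generation }t}(M^{+v}-M^{-v})^2.$$
Extend this to nonnegative vectors by $\Omega_t(\lambda p,g)=\lambda\Omega_t(p,g)$.

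**Lemma 3.2.** *Let $M_0$ and $M_1$ be the posterior means of $g(\tau)$ for $r=0$ and $r=1$. Then $\mathbb E(M_1-M_0)^2=\int_0^1\Omega_t(p,g)\,dr$.*

*Proof.* Condition on the observation for $r=0$. The second moment of the posterior mean is then a polynomial in $r$. Differentiating one vertex at a time shows that its derivative is the conditional expectation of $\sum_v[(M^{+v})^2-(M^{-v})^2]$. Since $M^{-v}$ is a conditional expectation of $M^{+v}$, each term may be replaced by $(M^{+v}-M^{-v})^2$. Integrate over $r$ and use $\mathbb EM_1^2-\mathbb EM_0^2=\mathbb E(M_1-M_0)^2$. ∎

For a probability vector $p$, put $\bar g=\sum_ap_ag_a$ and
$$m_z^p(c)=\sum_ap_aN_a(z,c),\qquad f_z^p(c)=\frac{\sum_ap_a(g_a-\bar g)N_a(z,c)}{m^p_z(c)}.\tag{2}$$

**Lemma 3.3.** *For $t\ge1$,*
$$\Omega_t(p,g)=(k-1)\,\mathbb E\sum_z\Omega_{t-1}\big(m_z^{p'},f_z^{p'}\big).$$

*Proof.* Group the vertices $v$ by the child factor of the root, and the child within it, from which they descend. By symmetry the $k-1$ positions contribute equally, so consider the first.

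The Mecke equation [LP, Theorem 4.1] states that a Poisson process $\Pi$ of intensity $\mu$ satisfies
$$\mathbb E\sum_{\omega\in\Pi}F(\omega,\Pi-\delta_\omega)=\int\mathbb EF(\omega,\Pi)\,\mu(d\omega)\qquad\text{for }F\ge0.$$
Apply it, given $\tau=a$, to the child factors together with their labeled descendants. The sum over factors becomes an integral over one added factor, and the remaining observation $X$ has law $P_a^t$.

Let $c$ be the label of the first child of the added factor. The joint weight of $(a,X,z,c)$ is
$$p_aP_a^t(X)N_a(z,c)=\mathbb P(X)\,p'_aN_a(z,c),$$
and the subtree of that child depends on these variables only through $c$. Thus, given $(X,z)$, the child has unnormalized prior $m_z^{p'}$. Given any further information about its subtree, the posterior mean of $g(\tau)$ equals $\sum_ap'_ag_a$ plus the posterior mean of $f_z^{p'}(c)$. Summing the squared increments over $v$ in this subtree gives $\Omega_{t-1}(m_z^{p'},f_z^{p'})$. ∎

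The next lemma bounds the information carried by one more factor.

**Lemma 3.4.** *For a probability vector $p$ and finite measures $\mu_1,\dots,\mu_q$ on a countable set,*
$$\sum_j\frac{\big(\sum_ap_a(g_a-\bar g)\mu_a(j)\big)^2}{\sum_ap_a\mu_a(j)}\le8\sum_ap_ag_a^2\sum_bp_b\,h(\mu_a,\mu_b).$$

*Proof.* Fix $j$. The expression being squared equals $\frac12\sum_{a,b}p_ap_b(g_a-g_b)(\mu_a-\mu_b)$. Factor $\mu_a-\mu_b$ as a difference of squares and apply Cauchy–Schwarz. Since $\sum_{a,b}p_ap_b(\sqrt{\mu_a}+\sqrt{\mu_b})^2\le4\sum_ap_a\mu_a$, the $j$th term is at most
$$\sum_{a,b}p_ap_b(g_a-g_b)^2\big(\sqrt{\mu_a(j)}-\sqrt{\mu_b(j)}\big)^2.$$
Sum over $j$ and use $(g_a-g_b)^2\le2g_a^2+2g_b^2$. ∎

### 3.1 Connection between the graph problem and the tree problems

The following is the usual reduction [MNS15, MX]. We include the argument for the present model.

**Lemma 3.5.** *Fix $t\ge1$.*

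1. *The labeled neighborhood $G_u^t$ is within $o(1)$ in total variation of the tree down to generation $t$, with $\tau\sim\pi$.*
2. *$\mathrm{Acc}_n^*\le\mathbb E\max_a\pi^{(1)}_a+o(1)$, where $\pi^{(1)}$ is the posterior of $\tau$ when all labels in generation $t$ are shown.*

*Proof.* Fix a marked hypertree rooted at $u$, of depth at most $t$, on at most $n^{0.1}$ named vertices. Let $F$ be its set of factors and $A$ its set of vertices of depth less than $t$. Suppose that the empirical distribution of the labels outside $A$ is within $n^{-0.4}$ of $\pi$. Given $\sigma$, the probability that $F$ is exactly the set of factors meeting $A$ is
$$\exp\Big(-\sum_{v\in A}d_{\sigma_v}+o(1)\Big)\prod_{(e,y)\in F}\frac{(k-1)!\,\psi_y(\sigma_e)}{n^{k-1}},\tag{3}$$
uniformly in the hypertree and the labels. Indeed, the probabilities of the possible factors through $v$ sum to $d_{\sigma_v}+O(dn^{-0.4})$. Those with two vertices in $A$ sum to $O(d|A|^2/n)$, and each single probability is $O(d/n)$.

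The condition on the empirical distribution holds with probability $1-o(1)$. Multiply (3) by the probabilities of the labels and side information, and sum over the ways of naming the vertices. Each isomorphism class then has at least $1-o(1)$ times its probability in the tree model. The tree has expected size $n^{o(1)}$, so part 1 follows.

For part 2, let $A$ be the set of vertices at distance less than $t$ from $u$, and give the estimator all labels outside $A$. Factors disjoint from $A$ do not involve $\sigma_A$. With probability $1-o(1)$, the posterior of $\sigma_A$ is therefore proportional to (3) times $\prod_{v\in A}\pi_{\sigma_v}W(\tilde\sigma_v\mid\sigma_v)$. Up to a factor $1+o(1)$, this is the tree posterior given generation $t$. ∎

**Corollary 3.6.** *Let $\mathbf 1_a$ be the indicator of label $a$. Then*
$$\mathrm{Acc}_n^*-\mathrm{Acc}_n(\hat\sigma_{\rm BP}^{s+t})\le\Big(\sup_r\sum_a\Omega_t(\pi,\mathbf 1_a)\Big)^{1/2}+o(1).$$

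*Proof.* On the tree, $s+t$ rounds of BP compute the posterior $\pi^{(0)}$ for $r=0$. By Lemma 3.5, the left side is at most
$$\mathbb E\max_a\pi^{(1)}_a-\mathbb E\max_a\pi_a^{(0)}+o(1)\le\mathbb E\|\pi^{(1)}-\pi^{(0)}\|_2+o(1).$$
Apply Cauchy–Schwarz and Lemma 3.2. ∎

## 4 Optimality of local BP when $\alpha\le c/(k\log(1/\pi_*))$

In this section the labels are $\alpha$-erased and $s=0$. Put
$$L=\log(1/\pi_*),\qquad\rho=\frac1{4L}.$$
Then $\rho<1/2$ and $q^\rho\le\pi_*^{-\rho}=e^{1/4}$. Define
$$H(a,b)=\frac12\sum_{y,\mathbf c}\pi_{\mathbf c}\Big(\sqrt{\psi_y(a,\mathbf c)}-\sqrt{\psi_y(b,\mathbf c)}\Big)^2.$$
Keeping only the factors with no erased child gives
$$S(a,b)\ge(1-\alpha)^{k-1}H(a,b)\ge H(a,b)/2.\tag{4}$$

For a nonnegative vector $p$, define
$$A_a^\pm(p)=\sum_b\frac{p_b}{p_a}e^{\pm H(a,b)/2},\qquad Q^\pm(p,g)=\sum_{a:\,p_a>0}p_ag_a^2\,A_a^\pm(p)^\rho.$$
We have $A_a^\pm\ge1$, and $Q^\pm$ is homogeneous of degree one in $p$. The proof has two steps. The observations at a vertex turn $Q^+$ into $Q^-$. Crossing a factor turns $Q^-$ back into $Q^+$ at a cost $O(L)$.

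### 4.1 Passing through a vertex

**Lemma 4.1.** *For $t\ge1$ and every prior $p$,*
$$\mathbb E[Q^+(p',g)\mid\text{root erased}]\le e^{1/4}Q^-(p,g).$$

*Proof.* Condition throughout on the root being erased. The left side equals $\sum_ap_ag_a^2\,\mathbb E_aA_a^+(p')^\rho$. By (1), (4) and Cauchy–Schwarz,
$$\mathbb E_a\sqrt{A_a^+(p')}\le\sum_b\sqrt{p_b/p_a}\;e^{H(a,b)/4-S(a,b)}\le\sqrt{qA_a^-(p)}.$$
As $2\rho<1$, Jensen's inequality gives $\mathbb E_aA_a^+(p')^\rho\le q^\rho A_a^-(p)^\rho$. ∎

### 4.2 Passing through a factor

Fix a probability vector $p$, and drop the superscript $p$ from (2). The first lemma controls how skewed the prior of a child can be.

**Lemma 4.2.** *There are numbers $\nu_z(c)\ge0$ with $\sum_{z,c}\nu_z(c)\le1$ such that, whenever $m_z(c)>0$,*
$$A_c^-(m_z)^\rho\le4\max\Big\{1,\Big(\frac{\nu_z(c)}{m_z(c)}\Big)^\rho\Big\}.$$

*Proof.* Let
$$\delta_z(c,c')=\Big(\sqrt{m_z(c)/\pi_c}-\sqrt{m_z(c')/\pi_{c'}}\Big)^2.$$
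The measure $z\mapsto m_z(c)/\pi_c$ is the image of the measure
$$(y,a,c_2,\dots,c_{k-1})\mapsto p_a\,\psi_y(a,c,c_2,\dots,c_{k-1})\prod_{i\ge2}\pi_{c_i}$$
under a Markov kernel that does not depend on $c$. Since $\psi_y$ is symmetric and $p_a\le\pi_a/\pi_*$, it follows that
$$\sum_z\delta_z(c,c')\le2H(c,c')/\pi_*.$$
Set
$$\nu_z(c)=\frac{\pi_*^2}2\sum_{c'}\pi_{c'}\,\delta_z(c,c')\,e^{-H(c,c')/2}.$$
Because $xe^{-x/2}\le1$, these numbers sum to at most $q\pi_*\le1$.

Next, $m_z(c')\le\pi_{c'}\big(2m_z(c)/\pi_c+2\delta_z(c,c')\big)$. Using $\pi_*\le1/2$, we get
$$A_c^-(m_z)\le\frac2{\pi_*}+\frac4{\pi_*^2}\cdot\frac{\nu_z(c)}{m_z(c)}\le\pi_*^{-5}\max\Big\{1,\frac{\nu_z(c)}{m_z(c)}\Big\}.$$
Finally, $\pi_*^{-5\rho}=e^{5/4}<4$. ∎

**Proposition 4.3.** *For every $g$, we have $\sum_zQ^-(m_z,f_z)\le3136\,L\,Q^+(p,g)$.*

*Proof.* Write $j=(z,c)$, and let $J=\{j:0<m_j<\nu_j\}$. By Lemma 4.2, the left side is at most $4(\Sigma_1+\Sigma_2)$, where
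$$\Sigma_1=\sum_jm_jf_j^2,\qquad\Sigma_2=\sum_{j\in J}m_j^{1-\rho}\nu_j^\rho f_j^2.$$
Below, $a$ and $b$ range over the support of $p$. Put
$$\bar H_a=\sum_bp_bH(a,b),\qquad B_a=\sum_bp_b^{1-\rho}\big(1+H(a,b)\big),\qquad\Gamma=\sum_ap_a^{1-\rho}g_a^2B_a.$$
Note that $1+\bar H_a\le B_a$.

*Step 1: $\Sigma_1\le8\Gamma$.* The measure $N_a$ is the image of $\psi_y(a,\mathbf c)\pi_{\mathbf c}$ under a kernel independent of $a$. Hence
$$h(N_a,N_b)\le H(a,b).\tag{5}$$
Lemma 3.4 now gives $\Sigma_1\le8\sum_ap_ag_a^2\bar H_a\le8\Gamma$.

*Step 2: $\Sigma_2\le48\Gamma$.* Jensen's inequality gives $m_jf_j^2\le\sum_ap_aN_a(j)(g_a-\bar g)^2$. Also $m_j\ge p_aN_a(j)$ for each $a$. Together with Hölder's inequality and $\sum_j\nu_j\le1$, these give
$$\Sigma_2\le\sum_ap_a^{1-\rho}(g_a-\bar g)^2\sum_{j\in J}N_a(j)^{1-\rho}\nu_j^\rho\le\sum_ap_a^{1-\rho}(g_a-\bar g)^2\Big(\sum_{j\in J}N_a(j)\Big)^{1-\rho}.$$
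Average the inequality $N_a\le2N_b+2(\sqrt{N_a}-\sqrt{N_b})^2$ over $b\sim p$ and sum over $J$. By (5),
$$\sum_{j\in J}N_a(j)\le2\sum_{j\in J}m_j+4\bar H_a\le4(1+\bar H_a).$$
Since $(g_a-\bar g)^2\le2g_a^2+2\sum_bp_bg_b^2$, we obtain
$$\Sigma_2\le8\Gamma+8\sum_bp_bg_b^2\sum_ap_a^{1-\rho}(1+\bar H_a).$$
The triangle inequality for $\sqrt H$ gives $\bar H_a\le2H(a,b)+2\bar H_b$. The inner sum is therefore at most $2B_b+2q^\rho\bar H_b\le5B_b$. Thus $\Sigma_2\le48\Gamma$.

*Step 3: $\Gamma\le14L\,Q^+(p,g)$.* We have $1+x\le(2/\rho)e^{\rho x/2}$ for $x\ge0$, and $p_be^{H(a,b)/2}\le p_aA_a^+(p)$. Therefore
$$B_a\le\frac2\rho\big(p_aA_a^+(p)\big)^\rho\sum_bp_b^{1-2\rho}\le8Lq^{2\rho}p_a^\rho A_a^+(p)^\rho\le14L\,p_a^\rho A_a^+(p)^\rho.$$
This proves the third step. The three steps give the constant $4\cdot56\cdot14=3136$. ∎

*Proof of Theorem 2.2.* We show by induction on $t$ that, for all $r$, $p$ and $g$,
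$$\Omega_t(p,g)\le\alpha\,4^{-t}Q^-(p,g).\tag{6}$$
By homogeneity we may take $p$ to be a probability vector. For $t=0$ we have $\Omega_0=\alpha\operatorname{Var}_p(g)\le\alpha Q^-(p,g)$.

Let $t\ge1$. If the root is not erased, then $p'$ is a point mass and $f_z^{p'}=0$. By Lemma 3.3, the induction hypothesis, Proposition 4.3 and Lemma 4.1,
$$\Omega_t(p,g)\le(k-1)\,\alpha\cdot3136\,L\,e^{1/4}\cdot\alpha\,4^{-(t-1)}Q^-(p,g).$$
The assumption on $\alpha$ gives $3136\,e^{1/4}(k-1)\alpha L\le1/4$, which proves (6).

Finally, $A_a^-(\pi)\le1/\pi_*$, so $\sum_aQ^-(\pi,\mathbf 1_a)\le e^{1/4}$. Since $\alpha e^{1/4}\le1$, Corollary 3.6 completes the proof. ∎

## 5 Optimality of local BP when some local algorithm is accurate

Assume the hypotheses of Theorem 2.3, and let $n$ be large. Put $\eta=c_0\varepsilon$, so that $\eta<1/20$. Let $\mathcal P$ be the set of probability vectors $p$ with $p_a/\pi_a\le c_0\,p_b/\pi_b$ for all $a,b$. Such vectors satisfy $p_a\ge\pi_*/c_0$. By the contrast assumption, every nonzero vector $m_z^p$ in (2) is a multiple of a member of $\mathcal P$, whatever $p$ is.

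**Lemma 5.1.** *Let $p\in\mathcal P$ and $t\ge0$. Then $\mathbb E_a(1-p'_a)\le\eta$ for every $a$, and*
$$(1-2\eta)\operatorname{Var}_p(g)\le\mathbb E\Big(\sum_ap'_ag_a\Big)^2.\tag{7}$$
*If $t\ge1$, then also*
$$\mathbb E_a\sum_bp'_bS(a,b)\le\eta\log\frac1{\pi_*\varepsilon}.\tag{8}$$

*Proof.* Let $\pi'$ be the posterior under the prior $\pi$. The observation $X_t$ contains the tree down to generation $s$. By Lemma 3.5, the given algorithm estimates $\mathbf 1\{\tau=a\}$ from it with mean square error at most $\varepsilon\pi_a$. The posterior mean does at least as well, and its error is $\pi_a\mathbb E_a(1-\pi'_a)$. Replacing $\pi$ by $p$ multiplies the posterior odds against $a$ by at most $c_0$. Hence $1-p'_a\le c_0(1-\pi'_a)$, which proves the first claim.

For (7) we may assume $\sum_ap_ag_a=0$, since centering $g$ can only decrease the right side. Then
$$\mathbb E\operatorname{Var}_{p'}(g)=\frac12\mathbb E\sum_{a\ne b}p'_ap'_b(g_a-g_b)^2\le2\sum_ap_ag_a^2\,\mathbb E_a(1-p'_a)\le2\eta\operatorname{Var}_p(g).$$
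The law of total variance gives (7).

For (8), put $u_b=\mathbb E_ap'_b$ and $u=\sum_{b\ne a}u_b\le\eta$. We may assume $u>0$. Since $p'_b\le\sqrt{p'_b/p'_a}$, inequality (1) gives
$$\sum_{b\ne a}u_be^{S(a,b)}\le\sqrt{q/p_a}\le c_0/\pi_*.$$
By Jensen's inequality,
$$\sum_{b\ne a}u_bS(a,b)\le u\log\frac{c_0}{\pi_*u}.$$
The right side is increasing in $u$ on $(0,\eta]$, and $S(a,a)=0$. This proves (8). ∎

*Proof of Theorem 2.3.* We show that $\Omega_t(p,g)\le4^{-t}\operatorname{Var}_p(g)$ for all $p\in\mathcal P$. For $t=0$ this follows from the law of total variance.

Let $t\ge1$, and center $g$ under $p$, which changes neither side. Apply the induction hypothesis and (7) to each pair $(m_z^{p'},f_z^{p'})$. With $\bar g=\sum_ap'_ag_a$, this gives
$$\sum_z\Omega_{t-1}(m_z^{p'},f_z^{p'})\le\frac{4^{-(t-1)}}{1-2\eta}\sum_{z,x}\frac{\big(\sum_ap'_a(g_a-\bar g)\Lambda_a(z,x)\big)^2}{\sum_ap'_a\Lambda_a(z,x)}.$$
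By Lemma 3.4, the last sum is at most $8\sum_ap'_ag_a^2\sum_bp'_bS(a,b)$. Take expectations, and use (8) and Lemma 3.3:
$$\Omega_t(p,g)\le\frac{8(k-1)\eta}{1-2\eta}\log\frac1{\pi_*\varepsilon}\cdot4^{-(t-1)}\operatorname{Var}_p(g).$$
The factor in front of $4^{-(t-1)}$ is at most $(8/40)/0.9<1/4$, which completes the induction. Since $\pi\in\mathcal P$ and $\sum_a\operatorname{Var}_\pi(\mathbf 1_a)\le1$, Corollary 3.6 proves the theorem. ∎

Theorem 2.3 also contains a strong-signal regime. Suppose that $S(a,b)\ge S_0$ for all $a\ne b$ when only the side information of the children is observed. One round of BP then satisfies $\mathbb P\{\tau=a,\hat\tau=b\}\le\sqrt{\pi_a\pi_b}\,e^{-S_0}$ for $a\ne b$. Its relative error is thus at most $2e^{-S_0}/\pi_*$. The hypothesis holds with $s=1$ once $S_0\ge C\log(kc_0/\pi_*)$, for an absolute constant $C$.

## 6 Suboptimality of local algorithms when $\alpha=C/(k\log q)$

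Let the labels be uniform on $\mathbb Z_q$, and let $D>0$.

- For $k=2$, use one mark and $\psi(a,b)=qD\,\mathbf 1\{a\ne b\}$.
- For $k\ge3$, use marks $y\in\mathbb Z_q$ and $\psi_y(c_1,\dots,c_k)=D\,\mathbf 1\{c_1+\dots+c_k\ne y\}$.

In both cases a factor forbids exactly one label of a vertex, given the labels of its other vertices. Both models are invariant under adding a constant to all labels, with the marks shifted accordingly. Put
$$\beta=(1-\alpha)^{k-1}\ge\tfrac12,\qquad\Delta=D(1-\beta),\qquad\ell=qe^{-D\beta}.$$
Roughly, $\ell$ is the number of labels of an erased vertex that are not excluded by its revealed neighbors.

Choose $D$ so that $\ell=4\Delta^2$. With $\theta=(1-\beta)/\beta\in[(k-1)\alpha,1]$, this equation reads
$$\log q=\Delta/\theta+\log(4\Delta^2).$$
The right side increases continuously from $-\infty$ to $\infty$. The hypothesis gives $\theta\ge600/\log q$ and $\log q\ge1200$. The solution therefore satisfies
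$$300\le\Delta\le\log q.\tag{9}$$

### 6.1 Local algorithms

**Lemma 6.1.** *Take $r=s=0$, let $\pi'$ be the posterior given $X_t$, and put $x_t=\mathbb E[\|\pi'\|_2^2\mid\text{root erased}]$. Then $x_t\le1/\Delta$ for all $t$.*

*Proof.* We have $x_0=1/q\le1/\Delta$. Let $t\ge1$ and condition on the root being erased. The observed child factors $\omega$ have intensity
$$\Lambda_a(\omega)=qD\,\mu(\omega)\big(1-\xi_\omega(a)\big).$$
Here $\mu$ is the law of $\omega$ when the mark and the labels of the children are independent and uniform. The probability vector $\xi_\omega$ is the conditional law of the forbidden label under $\mu$.

Up to a reflection and a shift, $\xi_\omega$ is the convolution of the posteriors of the children. Convolution with a probability vector does not increase the $\ell^2$ norm. Using the first erased child, if there is one, gives
$$\mathbb E_\mu\|\xi\|_2^2\le\beta+(1-\beta)x_{t-1}.$$

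Let $P_a$ and $R$ be the laws of Poisson processes with intensities $\Lambda_a$ and $\bar\Lambda=(q-1)D\mu$. Then
$$\log\sum\frac{P_a^2}R=\sum_\omega\frac{(\Lambda_a-\bar\Lambda)^2}{\bar\Lambda}=D\,\frac{q\,\mathbb E_\mu\|\xi\|_2^2-1}{q-1}\le D\beta+\Delta x_{t-1}.$$
For the second equality we averaged over $a$, as the sum does not depend on $a$ by shift invariance.

Put $\bar P=q^{-1}\sum_aP_a$, so that $\pi'_a=P_a/(q\bar P)$. By Cauchy–Schwarz,
$$x_t=\mathbb E\pi'_\tau\le\mathbb E\sqrt{\pi'_\tau}\le\Big(\mathbb E\frac{P_\tau}{qR}\Big)^{1/2}\Big(\mathbb E\frac R{\bar P}\Big)^{1/2}\le\frac{e^{\Delta x_{t-1}/2}}{\sqrt\ell}.$$
If $x_{t-1}\le1/\Delta$, this is at most $\sqrt e/(2\Delta)<1/\Delta$. ∎

By Lemmas 3.5 and 6.1, every local estimator has accuracy at most $1-\alpha+\alpha/\sqrt\Delta+o(1)$. By (9), this is at most $1-0.9\alpha+o(1)$.

### 6.2 Exhaustive search

Let $E$ be the set of erased vertices. Call a labeling *consistent* if it agrees with $\sigma$ outside $E$ and violates no observed factor. Consistency can be checked from the data, and $\sigma$ itself is consistent.

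**Lemma 6.2.** *With probability $1-o(1)$, every consistent labeling differs from $\sigma$ on fewer than $|E|/2$ vertices.*

*Proof.* Condition on $\sigma$ and $E$. We may assume that each label occurs on $(\alpha/q+o(1))n$ erased vertices and on $((1-\alpha)/q+o(1))n$ revealed vertices.

Fix $T\subseteq E$ of size $m\ge|E|/2$, and let $\sigma'$ differ from $\sigma$ exactly on $T$. The factors are independent, so $\sigma'$ is consistent with probability at most $e^{-\lambda}$, where $\lambda$ is the expected number of observed factors that it violates. Factors with one vertex in $T$ and all others revealed contribute $(1+o(1))D\beta m$ to $\lambda$.

Call $\sigma'$ *exceptional* if some map $\varphi:\mathbb Z_q\to\mathbb Z_q$ satisfies $\sigma'_v=\varphi(\sigma_v)$ for at least $m/5$ vertices $v\in T$. There are at most $q^q2^mq^{4m/5}$ exceptional labelings for a given $T$. For a labeling that is not exceptional, we also count factors with two vertices in $T$ and all others revealed.

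- Let $k=2$. At least $m^2/q$ ordered pairs in $T^2$ have equal labels under $\sigma'$. Let $n_{ab}$ count the vertices of $T$ with $(\sigma_v,\sigma'_v)=(a,b)$. The number of ordered pairs with equal labels under both labelings is
$$\sum_{a,b}n_{ab}^2\le\Big(\max_a\sum_bn_{ab}\Big)\sum_a\max_bn_{ab}\le\frac{(2+o(1))m}q\cdot\frac m5\le\frac{m^2}{2q}.$$
So at least $m^2/(4q)$ unordered pairs would violate $\sigma'$, and each is an edge with probability $qD/n$.

- Let $k\ge3$. Each value of $\sigma'_v-\sigma_v$ occurs fewer than $m/5$ times on $T$. Hence the sum of the two labels changes for at least $m^2/4$ unordered pairs in $T$. Each such pair contributes $(1+o(1))D(k-1)(1-\alpha)^{k-2}/n$ to $\lambda$.

In both cases the additional contribution is at least
$$(1-o(1))\frac{D(k-1)\beta m^2}{4n}\ge(1-o(1))\frac{\Delta m}{16}.$$
Here we used $m\ge(1-o(1))\alpha n/2$, $(k-1)\alpha\ge1-\beta$ and $\beta\ge1/2$.

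There are at most $2^{|E|}\le4^m$ choices of $T$, and $e^{-D\beta}=\ell/q$. The expected number of consistent labelings at distance $m$ from $\sigma$ is therefore at most
$$e^{o(n)}\Big[\big(4\ell e^{-\Delta/16}\big)^m+\big(8\ell q^{-1/5}\big)^m\Big].$$
Since $\ell=4\Delta^2$ and $\log q\ge1200$, both bases are less than $1/2$ by (9). Summing over $m\ge|E|/2$ proves the lemma. ∎

An estimator that outputs any consistent labeling thus has accuracy at least $1-\alpha/2-o(1)$. Together with Section 6.1, this proves Theorem 2.5. ∎
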